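# A short convergence proof for Bregman subgradient extragradient schemes, with a correction to the strong convergence theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Jolaoso and Aphane stated weak and strong convergence theorems for Bregman subgradient extragradient methods with line search, applied to pseudo-monotone, weakly sequentially continuous operators in reflexive Banach spaces. We give a short self-contained analysis of both methods. The weak theorem, which assumes stepsizes bounded away from zero, is proved under its original hypotheses. The strong theorem is false as printed, even on the real line. We prove it under a necessary and sufficient condition on the vanishing stepsizes. This condition holds, for instance, if the operator is uniformly continuous and the gradient of the Bregman function is Lipschitz continuous on bounded sets. The proof rests on one exact identity and one weakly convergent subsequence.

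**MSC:** 65K15; 47J25; 65J15; 90C33

**Keywords:** Variational inequalities; Pseudo-monotone operator; Bregman distance; Line search; Halpern iteration

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E$, and let $A:E\to E^*$. We study the *variational inequality* of finding $p\in C$ with

$$\langle Ap,q-p\rangle\ge 0,\quad \forall q\in C, \tag{1.1}$$

and write $S$ for its solution set.

Korpelevich's extragradient method [10] solves (1.1) with two projections onto $C$ per iteration. Censor, Gibali and Reich [4] showed that the second projection can be taken onto a half-space. Nemirovski [13] used Bregman projections [3] in place of metric ones. Line searches extend such methods to non-Lipschitz operators; see Denisov, Semenov and Chabak [6] and, for Bregman distances in finite dimensions, Dang and Lan [5].

Jolaoso and Aphane [9] combined these ideas in reflexive spaces. Under conditions (A1)–(A5) of Sect. 3, they state weak convergence when the stepsizes stay away from zero [9, Theorem 3.5]. Their main theorem [9, Theorem 3.9] asserts strong convergence of a Halpern variant [8], with no condition on the stepsizes.

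The proofs of such results known to us have two laborious parts. To show that weak limits solve (1.1), one perturbs the test point by auxiliary vectors and then applies Minty's lemma [2, 7, 9, 16]. To obtain strong convergence, one first proves boundedness and then treats monotone and non-monotone distance sequences separately, following Maingé [11]. This second step is either written out, as in [7, 9], or placed in a lemma on real sequences, as in [15].

We replace the first part by a direct argument of a few lines. We replace the second by an identity showing that, if convergence failed, some solution would be closer to the anchor than the nearest solution. Only elementary convex analysis and weak compactness are taken for granted.

**The printed statement of [9, Theorem 3.9] needs a correction**, since Example 4.1 refutes it. Its proof uses uniform continuity of $A$, which is not assumed, and treats $\nabla f$ as if it were Lipschitz continuous, where $f$ is the Bregman function. We prove the theorem under a condition (A6) that is weaker than these two properties together, and also when the stepsizes stay away from zero. In fact, the proof covers every run of the algorithm for which the printed conclusion is true.

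## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Let $f:E\to\mathbb R$ be a continuous, Gâteaux differentiable, strongly convex Legendre function. As in [9, (2.5)], its Bregman distance is normalized so that

$$D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge\tfrac12\|x-y\|^2. \tag{2.1}$$

The map $\nabla f:E\to E^*$ is a bijection with inverse $\nabla f^*$. The function $D(\cdot,y)$ is coercive and weakly lower semicontinuous, so it attains its minimum on every nonempty weakly sequentially closed set $K$. When the minimizer is unique, as it is for convex $K$, it is denoted by $\Pi_K(y)$.

For a nonempty closed convex set $K$, $x\in E$ and $\xi\in E^*$, put

$$P_K(x,\xi)=\Pi_K\big(\nabla f^*(\nabla f(x)-\xi)\big).$$

By the first-order optimality condition, a point $y\in K$ equals $P_K(x,\xi)$ if and only if

$$\langle\nabla f(x)-\nabla f(y),q-y\rangle\le\langle\xi,q-y\rangle \tag{2.2}$$

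for all $q\in K$. Expanding $D$ shows that, for each $q\in E$, inequality (2.2) is the same as

$$D(q,y)+D(y,x)\le D(q,x)+\langle\xi,q-y\rangle. \tag{2.3}$$

It also shows that a difference of two distances to $x$ is *affine in* $\nabla f(x)$:

$$D(p,x)-D(q,x)=f(p)-f(q)-\langle\nabla f(x),p-q\rangle. \tag{2.4}$$

The operator $A$ is *pseudo-monotone* if, for all $x,y\in E$, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. It is *weakly sequentially continuous* if $x_n\rightharpoonup x$ implies $Ax_n\rightharpoonup Ax$. A map with the latter property is bounded on bounded sets, because bounded sequences in $E$ have weakly convergent subsequences and weakly convergent sequences are bounded.

**Lemma 2.1** *Let $A$ be pseudo-monotone and weakly sequentially continuous. If $v_n\rightharpoonup v\in C$ and*

$$\liminf_{n\to\infty}\langle Av_n,q-v_n\rangle\ge0,\quad\forall q\in C,$$

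*then $v\in S$. In particular, $S$ is weakly sequentially closed.*

*Proof* Suppose that $\langle Av,q-v\rangle<0$ for some $q\in C$. Choose $t\in(0,1)$ so small that $w=v+t(q-v)$ satisfies $\langle Aw,q-v\rangle<0$. Then $\langle Aw,v_n-w\rangle\to-t\langle Aw,q-v\rangle>0$. For large $n$, pseudo-monotonicity gives $\langle Av_n,v_n-w\rangle\ge0$, and so

$$\langle Av_n,q-v_n\rangle\le\langle Av_n,q-w\rangle\to(1-t)\langle Av,q-v\rangle<0,$$

contrary to the hypothesis. For the last assertion, take $v_n\in S$ and recall that $C$ is weakly closed. □

## 3 Main results

The hypotheses of [9], in force throughout this section, are as follows:

- (A1) $E$ is reflexive, and $C\subseteq E$ is nonempty, closed and convex;
- (A2) $A:E\to E^*$ is pseudo-monotone;
- (A3) $A$ is weakly sequentially continuous;
- (A4) $S\ne\emptyset$;
- (A5) $f$ is Legendre, uniformly Gâteaux differentiable, bounded on bounded sets and strongly convex with (2.1), and $\nabla f$ is weakly sequentially continuous.

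Fix $\gamma>0$ and $l,\mu\in(0,1)$. We call a stepsize $\beta>0$ *accepted at* $x$ if

$$\beta\|Ax-Aw\|\le\mu\|x-w\|,\quad\text{where } w=P_C(x,\beta Ax), \tag{3.1}$$

and *rejected at* $x$ otherwise. The first method of [9] reads as follows.

**Algorithm 3.1**

*Step 0:* Choose $x_1\in E$ and put $n=1$.

*Step 1:* Let $\alpha_n$ be the first of $\gamma,\gamma l,\gamma l^2,\dots$ that is accepted at $x_n$, and put $y_n=P_C(x_n,\alpha_nAx_n)$. Stop if $x_n=y_n$ or $Ay_n=0$.

*Step 2:* Put $z_n=P_{T_n}(x_n,\alpha_nAy_n)$, where

$$T_n=\{w\in E:\langle\nabla f(x_n)-\alpha_nAx_n-\nabla f(y_n),w-y_n\rangle\le0\}.$$

*Step 3:* Put $x_{n+1}=z_n$, increase $n$ by one and go to Step 1.

*Remark 3.2* In [9], the term $\alpha_nAx_n$ in $T_n$ is misprinted as $\alpha_nx_n$. If the algorithm stops, then $y_n\in S$, by (2.2) or by (1.1). As in [9], convergence statements refer to infinite runs.

We first examine the line search, which need not terminate under (A1)–(A5) alone (Example 4.1). The following condition is assumed only where it is named.

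- (A6) If $\{v_n\}$ and $\{w_n\}$ are bounded and $0<\|v_n-w_n\|\to0$, then
$$\frac{\|Av_n-Aw_n\|\,\|\nabla f(v_n)-\nabla f(w_n)\|}{\|v_n-w_n\|}\to0.$$

**Lemma 3.3** *Assume (A6). If $v_n\rightharpoonup v$, $\beta_n\to0$ and $\beta_n$ is rejected at $v_n$ for every $n$, then $v\in S$. Moreover, the line search terminates at every point of $E$.*

*Proof* Put $w_n=P_C(v_n,\beta_nAv_n)$ and let $q\in C$. By (2.1) and (2.3),

$$\tfrac12\|q-w_n\|^2\le D(q,v_n)+\beta_n\|Av_n\|\,\|q-w_n\|.$$

Since $f$, $\nabla f$ and $A$ are bounded on bounded sets, $\{w_n\}$ and $\{Aw_n\}$ are bounded. Rejection means that $\mu\|v_n-w_n\|<\beta_n\|Av_n-Aw_n\|$. Hence $0<\|v_n-w_n\|\to0$, so $v\in C$, and

$$\frac{\|\nabla f(v_n)-\nabla f(w_n)\|}{\beta_n}\le\frac{\|Av_n-Aw_n\|\,\|\nabla f(v_n)-\nabla f(w_n)\|}{\mu\|v_n-w_n\|}\to0.$$

Now (2.2) yields

$$\langle Av_n,q-v_n\rangle\ge\frac1{\beta_n}\langle\nabla f(v_n)-\nabla f(w_n),q-w_n\rangle+\langle Av_n,w_n-v_n\rangle\to0,$$

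and $v\in S$ by Lemma 2.1.

If every $\gamma l^n$ were rejected at $x$, the choice $v_n=x$ would give $x\in S$. But then $P_C(x,\gamma Ax)=x$ by (2.2), so $\gamma$ is accepted. □

The next lemma involves only Steps 1 and 2, so it serves both methods.

**Lemma 3.4** *Let $\alpha_n,y_n,z_n$ be obtained from points $x_n\in E$ by Steps 1 and 2. Fix $p\in S$ and put $e_n=D(p,x_n)-D(p,z_n)$. Then:*

(i) *$e_n\ge\frac{1-\mu}2\big(\|x_n-y_n\|^2+\|y_n-z_n\|^2\big)$;*

(ii) *if, along a subsequence, $e_n\to0$, $x_n\rightharpoonup v$ and $\alpha_n$ is bounded away from zero, then $v\in S$.*

*Proof* Let $q\in C$. By (2.2), $q\in T_n$. The definition of $z_n$ and the inclusion $z_n\in T_n$, both written in the form (2.3), give

$$\begin{aligned}
D(q,z_n)+D(z_n,x_n)&\le D(q,x_n)+\alpha_n\langle Ay_n,q-z_n\rangle,\\
D(z_n,y_n)+D(y_n,x_n)&\le D(z_n,x_n)+\alpha_n\langle Ax_n,z_n-y_n\rangle.
\end{aligned}$$

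By (3.1), $\alpha_n\langle Ax_n-Ay_n,z_n-y_n\rangle\le\frac\mu2(\|x_n-y_n\|^2+\|y_n-z_n\|^2)$. Adding the three inequalities and using (2.1), we get

$$D(q,z_n)-D(q,x_n)+\tfrac{1-\mu}2\big(\|x_n-y_n\|^2+\|y_n-z_n\|^2\big)\le\alpha_n\langle Ay_n,q-y_n\rangle. \tag{3.2}$$

For $q=p$, the right side is nonpositive by (A2). This proves (i).

Along the subsequence in (ii), part (i) gives $y_n\rightharpoonup v$ and $z_n\rightharpoonup v$, so $v\in C$. By (3.2), (2.4) and the weak sequential continuity of $\nabla f$,

$$\alpha_n\langle Ay_n,q-y_n\rangle\ge D(q,z_n)-D(q,x_n)=\langle\nabla f(x_n)-\nabla f(z_n),q-p\rangle-e_n\to0.$$

Divide by $\alpha_n$ and apply Lemma 2.1 to $\{y_n\}$. □

**Theorem 3.5** *Assume (A1)–(A5). If Algorithm 3.1 generates $\{x_n\}$ with $\liminf_n\alpha_n>0$, then $\{x_n\}$ converges weakly to a point of $S$.*

*Proof* For every $p\in S$, the sequence $\{D(p,x_n)\}$ is nonincreasing by Lemma 3.4(i). Hence it converges, $e_n\to0$, and $\{x_n\}$ is bounded. By Lemma 3.4(ii), all weak subsequential limits lie in $S$. If $v$ and $v'$ are two of them, then $\langle\nabla f(x_n),v-v'\rangle$ converges by (2.4). Computing its limit along the two subsequences gives

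$$0=\langle\nabla f(v)-\nabla f(v'),v-v'\rangle=D(v,v')+D(v',v).$$

Thus $v=v'$, and the whole sequence converges weakly. □

We turn to the Halpern variant of [9].

**Algorithm 3.6** Choose also $u\in E$ and $\{\delta_n\}\subset(0,1)$. Proceed as in Algorithm 3.1, but in Step 3 put

$$x_{n+1}=\nabla f^*\big(\delta_n\nabla f(u)+(1-\delta_n)\nabla f(z_n)\big). \tag{3.3}$$

Of the next two conditions, the first is that of [9], and the second is what its statement lacks.

- (C1) $\delta_n\to0$ and $\sum_n\delta_n=\infty$.
- (C2) Whenever $\alpha_n\to0$ and $x_n\rightharpoonup v$ along a common subsequence, $v\in S$.

**Theorem 3.7** *Assume (A1)–(A5) and (C1), and let Algorithm 3.6 generate $\{x_n\}$. If (A6) holds, or if $\liminf_n\alpha_n>0$, then $x_n\to\Pi_S(u)$. In general, $\{x_n\}$ converges strongly to a point of $S$ if and only if (C2) holds, and the limit is then $\Pi_S(u)$.*

*Proof* Condition (C2) is immediate if $\{x_n\}$ converges to a point of $S$, and vacuous if $\liminf_n\alpha_n>0$. Under (A6) it follows from Lemma 3.3, because $\alpha_n/l$ is rejected at $x_n$ whenever $\alpha_n<\gamma$. So it suffices to prove that (C2) implies $x_n\to\Pi_S(u)$.

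Since $S$ is weakly sequentially closed, $D(\cdot,u)$ has a minimizer $p$ on $S$. By (2.4), $D(p,x)-D(x_{n+1},x)$ is affine in $\nabla f(x)$. Therefore (3.3) gives

$$D(p,x_{n+1})=\delta_n\big[D(p,u)-D(x_{n+1},u)\big]+(1-\delta_n)\big[D(p,z_n)-D(x_{n+1},z_n)\big].$$

With $s_n=D(p,x_n)$, and $e_n\ge0$ as in Lemma 3.4, this reads

$$s_{n+1}=(1-\delta_n)s_n+\delta_nb_n, \tag{3.4}$$

where

$$b_n=D(p,u)-D(x_{n+1},u)-\frac{1-\delta_n}{\delta_n}\big(e_n+D(x_{n+1},z_n)\big).$$

Fix $\varepsilon>0$, and suppose that $b_n\ge\varepsilon$ for infinitely many $n$. Along these indices,

$$D(x_{n+1},u)\le D(p,u)-\varepsilon\qquad\text{and}\qquad e_n+D(x_{n+1},z_n)\le\frac{\delta_n}{1-\delta_n}D(p,u)\to0.$$

By the first inequality, these points $x_{n+1}$ are bounded. Pass to a subsequence on which $x_{n+1}\rightharpoonup v$ and $\alpha_n\to\alpha\in[0,\gamma]$. The second inequality, (2.1) and Lemma 3.4(i) give $e_n\to0$ and $\|x_{n+1}-x_n\|\to0$, so $x_n\rightharpoonup v$. Hence $v\in S$, by Lemma 3.4(ii) if $\alpha>0$ and by (C2) if $\alpha=0$. But weak lower semicontinuity gives $D(v,u)\le D(p,u)-\varepsilon$, contradicting the choice of $p$.

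Thus $b_n<\varepsilon$ for all $n$ from some $N$ on, and (3.4) and (C1) yield

$$s_{n+1}-\varepsilon\le(s_N-\varepsilon)\prod_{k=N}^n(1-\delta_k)\to0.$$

As $\varepsilon$ is arbitrary, $s_n\to0$, and $x_n\to p$ by (2.1). In particular, the minimizer is unique, and $p=\Pi_S(u)$. □

*Remark 3.8* Condition (C2) concerns a particular run, whereas (A6) can be checked on the data. It holds in each of the following cases, with all properties required only on bounded sets:

(i) $A$ is uniformly continuous and $\nabla f$ is Lipschitz continuous;

(ii) $A$ is Lipschitz continuous and $\nabla f$ is uniformly continuous;

(iii) $A$ and $\nabla f$ are Hölder continuous, with exponents whose sum exceeds $1$.

Case (i) includes $f=\frac12\|\cdot\|^2$ on a Hilbert space with $A$ uniformly continuous, and it supplies what [9] uses tacitly. That paper invokes uniform continuity of $A$ at its (3.22). At its (3.8), and again after its (3.23), it passes from $\|x-w\|/\beta\to0$ to $\|\nabla f(x)-\nabla f(w)\|/\beta\to0$. Uniform continuity of $\nabla f$ does not justify this step.

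*Remark 3.9* Several ingredients are borrowed.

(i) Inequality (3.2) is the usual mirror-prox estimate ([13]; see also [5, Lemma 4.2] and [9, Lemma 3.4]), with the half-space of [4]. Examining the last rejected stepsize is standard and is also done in [9].

(ii) The segment in Lemma 2.1 is Minty's device [12]. Theorem 3.5 ends with Opial's argument [14], and Theorem 3.7 ends with the usual proof of Xu's lemma [17].

(iii) The identity before (3.4) is a dual, two-point form of the known decomposition of a mean Bregman distance; compare [1]. Placing a residual divided by $\delta_n$ inside $b_n$ is a device we recall from work on split fixed point problems, such as [18].

The savings come from Lemma 2.1 and from keeping (3.4) exact, instead of passing to the customary bound with $\langle\nabla f(u)-\nabla f(p),x_{n+1}-p\rangle$. The single inequality $b_n\ge\varepsilon$ then supplies the boundedness, the vanishing residuals and the contradiction. No separate boundedness lemma, Maingé-type lemma or convexity of $S$ is needed. Nor do we need the comparison of projections with different stepsizes in [9, Lemma 2.5].

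## 4 Illustrations

The first example shows that an additional condition in Theorem 3.7 is unavoidable.

*Example 4.1* Let $E=C=\mathbb R$ and $a\in(0,1)$, and put

$$Ax=1+\operatorname{sgn}(x)|x|^a,\qquad f(x)=\frac{x^2}2+\frac{2|x|^{2-a}}{2-a}.$$

The operator $A$ is increasing and uniformly continuous, and $S=\{-1\}$. The derivative $f'(x)=x+2\operatorname{sgn}(x)|x|^{1-a}$ is a uniformly continuous increasing bijection of $\mathbb R$, and $f(x)-x^2/2$ is convex. So (A1)–(A5) hold. Let $\gamma,l,\mu,\{\delta_n\}$ be any admissible parameters.

Take $x\in[0,1]$ and $\beta>0$. The trial point $w=P_C(x,\beta Ax)$ satisfies $f'(x)-f'(w)=\beta Ax\in(0,2\beta]$, so $w<x$. If $w\le0$, then $\beta\ge x^{1-a}+|w|^{1-a}$, and

$$\beta|Ax-Aw|\ge\big(x^{1-a}+|w|^{1-a}\big)\big(x^a+|w|^a\big)\ge x+|w|>\mu|x-w|.$$

Thus every stepsize that gives $w\le0$ is rejected. In particular, the line search never terminates at $x=0$, contrary to [9, Lemma 3.3].

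Now let $x_n\in(0,1]$. The line search terminates, because $w\to x_n$ as $\beta\to0$ and $A$ is Lipschitz continuous near $x_n$. By the above, $0<y_n<x_n$. Hence $0<Ay_n<Ax_n$, and the algorithm does not stop. Also $T_n=\mathbb R$ and $f'(z_n)=f'(x_n)-\alpha_nAy_n$, so $y_n<z_n<x_n$. Finally, (3.3) places $x_{n+1}$ between $z_n$ and $u$.

Consequently, for $x_1,u\in(0,1]$, Algorithm 3.6 generates an infinite sequence in $(0,1]$, while the only solution is $-1$. This refutes [9, Theorem 3.9] as printed.

Here $A$ and $f'$ have Hölder exponents $a$ and $1-a$ on bounded sets. So the threshold in Remark 3.8(iii) is sharp, and boundedness of the quotient in (A6) would not suffice.

*Example 4.2* The normalization (2.1), taken from [9], is also needed when $\mu$ ranges over $(0,1)$. Let $E=C=\mathbb R$, $Ax=x$, $f(x)=x^2/8$, $\gamma=\mu=\frac12$ and $x_1\neq0$. Algorithm 3.1 gives $\alpha_n=\frac12$, $y_n=-x_n$ and $x_{n+1}=3x_n$, so it diverges. For a general strong convexity modulus $\sigma$, our proofs apply whenever $\mu<\sigma$, with $\sigma-\mu$ in place of $1-\mu$ in Lemma 3.4.

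## 5 Conclusion

Three short lemmas and the identity (3.4) suffice to analyse both schemes of [9]. The weak convergence theorem holds under its original hypotheses. The strong convergence theorem fails as printed, and under its hypotheses its conclusion holds exactly when (C2) does. Condition (A6) guarantees both (C2) and termination of the line search, and the limit is then the Bregman projection of the anchor onto the solution set.
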